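# Bootstrapping Without Replacement Nearly Dominates Bootstrapping With Replacement in Mean Square Error for the Distribution Function of I.I.D. Lead-Time Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative distribution function (CDF) of demand over $m$ periods can be estimated by resampling from a history of $n\ge m$ periods, with or without replacement. Neither estimate always has the lower mean square error. The better choice depends on the unknown demand distribution, so it matters how much can be lost by choosing wrongly.

We show that the two possible losses are very different. For every i.i.d. demand process, every point of the CDF and all $2\le m\le n$, the mean square error without replacement is at most $1+C(m/n)\log^2(en/m)$ times that with replacement, where $C$ is an absolute constant. The excess over one is of optimal order up to the logarithmic factor, and we find the exact worst case for $m=2$. In the opposite direction, the ratio is unbounded for every such $m$ and $n$. The proof rests on a counterpart, for tail probabilities, of Hoeffding's comparison theorem. For any $n$ real numbers, each tail probability of the sum of $m$ draws without replacement is at most $1+C(m/n)\log(en/m)$ times its value with replacement.

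Keywords: *Resampling, lead-time demand, mean square error, tail probabilities, U-statistics*

## 1 Introduction

This paper asks whether either of the two standard ways of resampling lead-time demand is safe to use for all demand distributions. We describe the problem, review earlier comparisons and then list our findings.

### 1.1 Background

An order-up-to level is usually set from the upper tail of the lead-time demand distribution. When no parametric family fits, this distribution is often built by adding demands drawn at random from individual past periods (Fricker and Goodhart (2000), Willemain et al. (2004)). The draws are conventionally made with replacement.

Boylan and Babai (2022) questioned this convention. They derived exact bias and variance formulae for both schemes and showed by examples that either can have the lower mean square error. They also observed that the formulae are too complex to yield a simple general comparison.

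Their tables contain a clue. For a lead time of three periods and a history of five, replacement raises the mean square error by more than 500% in one example, but lowers it by less than 31% in all of them. We prove that this asymmetry is a general property of the two schemes.

### 1.2 Literature Review

The estimates without and with replacement are a U-statistic and a V-statistic respectively (Hoeffding (1948)). Their mean square errors have been compared through the deficiency of Hodges and Lehmann (1970), for example by Nomachi and Yamato (2001). Such expansions hold the distribution and the kernel fixed while $n$ grows. They give no guarantee that is uniform over lead times, distributions or small stock-out probabilities.

The usual uniform comparison is based on the probability that no index is repeated (Freedman (1977)). It gives an error of order $m^2/n$. This is the source of the condition $m^2/n\to0$ in general results on the $m$ out of $n$ bootstrap (Bickel et al. (1997)) and in recent comparisons of U- and V-statistics (RoyChowdhury and Lam (2026)). Diaconis and Freedman (1980) obtained an additive error of order $m/n$, multiplied by the number of distinct values in the population. For two-valued populations and $m\le n/2$, Dümbgen et al. (2021) obtained a multiplicative bound of the form $1+O(m/n)$.

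For arbitrary populations, Hoeffding (1963) proved that a convex function of the sum has no larger expectation without replacement than with it. Kemperman (1973) studied comparisons of this kind further, and Luh and Pippenger (2014) gave a coupling proof. Hoeffding's theorem transfers exponential *bounds* on tail probabilities from one scheme to the other. It does not compare the tail probabilities themselves, because the indicator of a half-line is not convex.

Our proofs use several established ideas. Grouping summands into blocks follows Peres (2004), and the chain argument in Lemma 2 comes from Erdős (1945) and Lubell (1966). The coarse bound in Lemma 4 is a routine consequence of Hoeffding's coupling. Lemma 5 uses a standard covariance identity (see Chatterjee (2008)). The variance bound derived from it is related to results for Boolean halfspaces (see Keller and Klein (2019)).

### 1.3 Findings

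For all $2\le m\le n$, we establish the following.

1. For every demand history, each tail probability estimated without replacement is at most $1+C(m/n)\log(en/m)$ times the estimate with replacement.

2. For every i.i.d. demand process and every point of the CDF, the mean square error without replacement is at most $1+C(m/n)\log^2(en/m)$ times that with replacement.

3. Neither factor can be reduced below $1+m/(8n)$. For $m=2$, the best factor for mean square error is exactly $(2n/(2n-1))^2$.

4. No finite factor bounds the mean square error with replacement by that without replacement.

Both upper bounds tend to one whenever $m/n\to0$, and both remain bounded when the lead time is as long as the history. We do not compute $C$, and we do not determine whether the logarithms are necessary.

## 2 Tail Probabilities of Resampled Lead-Time Demand (With and Without Replacement)

This section compares the two estimates on a fixed history. No model for demand is needed.

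### 2.1 Assumptions and Notations

The demands $d_1,\dots,d_n$ may be any real numbers. In statements about bias, variance or mean square error, they are i.i.d. with an arbitrary distribution. All our extremal examples use demands of zero and one.

| Symbol | Meaning |
|---|---|
| $n,\ m$ | history length and lead time, with $2\le m\le n$ |
| $\lambda,\ L$ | $\lambda=m/n$ and $L=\log(e/\lambda)$ |
| $F_m(y)$ | probability that the total of $m$ i.i.d. demands is at most $y$ |
| $\widehat F_m^{\rm R}(y)$ | proportion of the $n^m$ sequences of indices with total demand at most $y$ |
| $\widehat F_m^{\rm NR}(y)$ | the same proportion among the $\binom nm$ sets of distinct indices |
| $\mathrm{MSE}^{\rm R},\ \mathrm{MSE}^{\rm NR}$ | mean square errors of these estimates of $F_m(y)$ |

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The words "increasing" and "decreasing" are used in the weak sense.

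### 2.2 Comparison for an Arbitrary Demand History

**Proposition 1.** *For all $2\le m\le n$, all real $d_1,\dots,d_n$ and all $y$,*

$$1-\widehat F_m^{\rm NR}(y)\le(1+C\lambda L)\bigl(1-\widehat F_m^{\rm R}(y)\bigr),\qquad \widehat F_m^{\rm NR}(y)\le(1+C\lambda L)\,\widehat F_m^{\rm R}(y).\tag{1}$$

Appendix A contains the proof. A resample may contain many repeated indices, but those drawn twice can be collected into a single block. The problem then becomes that of one doubled item among roughly $n/m$ items. Indices drawn three or more times are rarer and are handled by a counting argument.

The factor in (1) is close to the best possible. If the history contains one unit demand and $n-1$ zeros, the ratio of the two upper tails at $y=0$ is

$$\kappa(n,m)=\frac{m/n}{1-(1-1/n)^m}\ \ge\ 1+\frac{\lambda}{8}.\tag{2}$$

The inequality follows from the last part of (5) below.

Taking expectations in (1) shows that resampling with replacement never has a large downward relative bias for a stock-out probability:

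$$\mathbb E\bigl(1-\widehat F_m^{\rm R}(y)\bigr)\ge\frac{1-F_m(y)}{1+C\lambda L}.$$

## 3 Mean Square Error of CDF Estimates (With and Without Replacement)

Let $\Gamma(n,m)$ be the least number such that $\mathrm{MSE}^{\rm NR}\le\Gamma(n,m)\,\mathrm{MSE}^{\rm R}$ for every i.i.d. demand process and every $y$. It measures the most that can be lost by resampling without replacement.

### 3.1 A Bound for Every Lead Time

The following is our main result.

**Proposition 2.** *For all $2\le m\le n$, every i.i.d. demand process and every $y$,*

$$\mathrm{MSE}^{\rm NR}\le\Bigl(1+C\,\frac mn\log^2\frac{en}{m}\Bigr)\mathrm{MSE}^{\rm R}.\tag{3}$$

*In particular, $\Gamma(n,m)$ is bounded by an absolute constant, and it tends to one as $m/n\to0$.*

Appendix B contains the proof. An additive comparison of the estimates would not suffice, because both errors can be arbitrarily small in the tails. For small $\lambda$, we use the multiplicative comparison to write the tail estimate with replacement as a slightly shrunken copy of the unbiased estimate, plus a non-negative remainder. We then show that the remainder cannot reduce the variance appreciably without creating a squared bias that cancels the gain.

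### 3.2 Explicit Bounds and the Exact Result for Two Periods

**Proposition 3.** *For all $2\le m\le n$,*

$$\kappa(n,m)^2\ \le\ \Gamma(n,m)\ \le\ \prod_{j=1}^{m-1}(1-j/n)^{-2}.\tag{4}$$

*For $m=2$, the lower bound is exact: $\Gamma(n,2)=\bigl(2n/(2n-1)\bigr)^2$.*

Appendix C contains the proof. Together, (2)–(4) give

$$\lambda/4\le\Gamma(n,m)-1\le C\lambda L^2.$$

For two periods, replacement can reduce the mean square error by at most 19% when $n=5$, and by at most 0.9975% when $n=100$. The largest reductions in Tables 2–4 of Boylan and Babai (2022) are 17.64% and 0.95%. Their examples were therefore already close to the worst case over all distributions.

### 3.3 The Loss from Resampling With Replacement

**Proposition 4.** *Let $2\le m\le n$, and let demand be i.i.d.*

*(a) The ratio $\mathrm{MSE}^{\rm R}/\mathrm{MSE}^{\rm NR}$ is unbounded over demand distributions on $\{0,1\}$, at $y=m-1$. This remains true if the estimate with replacement is given any fixed longer history.*

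*(b) If $\theta=\min\{F_m(y),1-F_m(y)\}>0$, then $\mathrm{MSE}^{\rm R}\le(1+C\sqrt\lambda\,L/\theta)^2\,\mathrm{MSE}^{\rm NR}$.*

Appendix C contains the proof. As $m/n\to0$, the two methods are thus equivalent wherever the CDF stays away from zero and one. Large losses are then confined to the tails, and only resampling with replacement can suffer them.

## 4 Inventory Implications of the Comparison

The first implication expresses the loss as an amount of demand history.

**Corollary 1.** *For i.i.d. demand, resampling without replacement from $n+\lceil CmL^2\rceil$ observations has mean square error no greater than resampling with replacement from $n$ observations, for every distribution and every $y$. For $m=2$, a history of $n+2$ observations suffices.*

Indeed, $n$ times the variance of a U-statistic is decreasing in $n$ (Hoeffding (1948)). Any history of length at least $n\Gamma(n,m)$ therefore suffices, and $n\Gamma(n,2)\le n+2$. By Proposition 4(a), no finite extension of the history gives the reverse dominance.

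In practice, the CDF is computed from a finite number of random resamples.

**Corollary 2.** *Proposition 2 remains valid when both estimates are computed from the same number $B\ge1$ of independent resamples, with a constant that does not depend on $B$.*

Simulation adds $\mathbb E[\widehat F(1-\widehat F)]/B$ to each mean square error. Multiplying the two inequalities in (1) compares these terms within a factor $(1+C\lambda L)^2\le1+C'\lambda L^2$.

Finally, let $\mathrm{OUTL}(\alpha)$ be the least $y$ whose estimated stock-out probability is at most $\alpha\in(0,1)$. On every history, (1) gives

$$\mathrm{OUTL}^{\rm NR}(\alpha)\le\mathrm{OUTL}^{\rm R}\bigl(\alpha/(1+C\lambda L)\bigr).$$

The adjustment is proportional to $\alpha$, so the comparison remains informative at high service targets.

## 5 Conclusions

Neither resampling method dominates the other, but the risks of choosing them are unequal. For i.i.d. demand, resampling without replacement is unbiased and has a uniformly bounded relative loss in mean square error. This loss vanishes as the history becomes long relative to the lead time. The relative loss from resampling with replacement is unbounded at every history length. When accuracy of the CDF is the criterion, these results support resampling without replacement as the default.

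The results do not rank the methods by achieved service level or inventory cost, and the mean square error bounds do not cover dependent demand. The exact value of $\Gamma(n,m)$ for $m\ge3$ remains open, as does the need for the logarithms in (1) and (3).

## Appendix A: Proof of Proposition 1 - Comparison of tail probabilities

Here and below we use Harris's (1960) inequality: two bounded increasing functions of independent real random variables have non-negative covariance.

### A.1 Patterns of repetition

A *pattern* $\mathbf k=(k_1,k_2,\dots)$, with $\sum_q qk_q=m$, records that $k_q$ indices are drawn exactly $q$ times. Let $\mathbb E_*$ denote expectation over $m$ draws with replacement from $n$ indices. Then

$$\mathbb E_*k_q\le\frac{m\lambda^{q-1}}{q!},\qquad \mathbb E_*(m-k_1)\le m\lambda,\qquad \mathbb E_*\Bigl(m-\sum_qk_q\Bigr)\ge\frac{m\lambda}8.\tag{5}$$

The first two bounds are union bounds. The third expectation equals $\sum_{t=0}^{m-1}(1-(1-1/n)^t)$, in which term $t$ is at least $t/(2n)$.

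Let $x$ be a list of $N\ge m$ real numbers. Assign the multiplicities in $\mathbf k$ to distinct indices of $x$, uniformly at random, and let $G_{\mathbf k}(x)$ be the probability that the weighted total is at least $y$. Write $G_\circ$ for the pattern without repeats. We shall prove that

$$\mathbb E_*G_{\mathbf k}(x)\ge(1-C_1\lambda L)\,G_\circ(x)\qquad(N\ge2m),\tag{6}$$

$$\mathbb E_*G_{\mathbf k}(x)\ge c\lambda^2\,G_\circ(x)\qquad(N\ge m),\tag{7}$$

where $C_1\ge1$ is absolute. The length $N$ need not equal $n$, which will matter in Appendix B.

There are finitely many possible totals, so the same bounds hold for totals strictly above $y$. Negating $x$ gives the lower tails. Proposition 1 follows on taking $N=n$, using (6) when $\lambda$ is below a small absolute constant and (7) otherwise.

### A.2 One repeated item

Let $M=2K-1$ and $z_1\le\dots\le z_M$. For a uniform permutation $\pi$ and $1\le q\le K$, put

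$$P_q=\mathbb P\bigl(qz_{\pi(1)}+z_{\pi(2)}+\dots+z_{\pi(K-q+1)}\ge y\bigr).$$

For $A\subseteq\{1,\dots,M\}$, write $S(A)=\sum_{i\in A}z_i$, and call the positions outside $A$ its *vacancies*.

**Lemma 1.** *For $2\le q\le K$, we have $P_q\ge(1-Cq^2/\sqrt K)P_1$.*

*Proof.* The *depth* of an element of a $K$-set is the number of vacancies above it. Divide the possible depths $0,\dots,K-1$ into consecutive cells $I_1,\dots,I_R$. Cell $I_l$ starts at $s_l=l(l-1)/2$ and has $l$ members, except that the last may have fewer. Thus $R\le3\sqrt K$.

Take a set $A$ of size $K-q$, and rank its $K+q-1$ vacancies from the top. Let $T$ be a set of $q$ vacancies. If the $i$th highest member of $T$ has rank $r_i$, its depth in $A\cup T$ is $r_i-i$. Hence all members of $T$ have depths in $I_l$ exactly when their ranks lie in $[s_l+1,\ s_l+|I_l|+q-1]$. There are $\binom{|I_l|+q-1}{q}$ such sets $T$.

If one of them has $S(A\cup T)\ge y$, then $S(A)+qz_v\ge y$ for every vacancy $v$ of rank at most $s_l+1$. Allocate rank 1 to cell 1, and ranks $s_{l-1}+2,\dots,s_l+1$ to cell $l\ge2$. These allocations are disjoint and have sizes $w_l=\max(l-1,1)$. It follows that

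$$\#\{(A,v):v\notin A,\ S(A)+qz_v\ge y\}\ \ge\sum_{\substack{|A'|=K\\S(A')\ge y}}\ \sum_{l=1}^R w_l\,\frac{\binom{a_l}{q}}{\binom{|I_l|+q-1}{q}},$$

where $a_l$ counts the elements of $A'$ with depths in $I_l$, so that $\sum_l a_l=K$.

Put $b_l=l+q$. By Hölder's inequality, the inner sum is at least

$$\sum_lw_l\Bigl(\frac{(a_l-q)_+}{b_l}\Bigr)^q\ge\frac{(K-qR)_+^q}{\bigl(\sum_l b_l(b_l/w_l)^{1/(q-1)}\bigr)^{q-1}}.$$

Since $b_l/w_l\le1+(q+1)/w_l$, we have

$$b_l(b_l/w_l)^{1/(q-1)}\le b_l(1+3/w_l)\le l+7q.$$

These terms add to at most $K+8qR$. The total number of pairs $(A,v)$ is at most $(K+q)\binom MK$. Therefore

$$P_q\ge\Bigl(\frac{(K-qR)_+}{K+8qR}\Bigr)^qP_1\ge(1-9q^2R/K)P_1.\qquad\square$$

For $q=2$ we need a stronger estimate. Define the imbalance

$$B_A(j)=|A\cap[j,M]|-|[j,M]\setminus A|,\qquad B_A(M+1)=0.$$

**Lemma 2.** *Let $M\ge16$, and let $A$ be uniform among the sets of size $K-1$, or among those of size $K$. Let $1\le u<v\le M$ and $r=\min(u,M-v+1)$, and suppose that $v-u\le\min(8r,M/8)$. Put $Y(A)=\max_{u<j\le v}B_A(j)_-$. Then, for every $t$,*

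$$\mathbb E\bigl[(1+Y(A))\,\mathbf 1\{t\le S(A)<t+z_v-z_u\}\bigr]\le C\,\mathbb P(S(A)\ge t).$$

*Proof.* Given $A$, choose a uniform matching of $K-1$ pairs between $A$ and its complement. Call a pair *long* if it joins $[1,u]$ to $[v,M]$, and *short* otherwise. Let $\nu\le r$ be the number of long pairs.

We first show that $\mathbb E(\nu\mid A)\ge r/32$ for every $A$. Let $r_0,r_1$ count the positions of the smaller outer interval on the two sides of the matching. Define $l_0,l_1$ likewise for the larger one, labelling the sides so that $l_0\ge l_1$. Then $r_i+l_i\ge M/4$ for $i=0,1$, and $l_0\ge M/8$.

If $r_1\ge r/4$, then $r_1l_0\ge rM/32$. Otherwise $r_1<M/8$, so $l_1\ge M/8$ and $r_0l_1\ge rM/32$. Each possible pair is matched with probability $1/K\ge1/M$, which proves the claim.

Let $Z$ denote the random variable in the statement. As $\mathbb EZ\le32\,\mathbb E(\nu Z)/r$, it suffices to show, conditionally on the matching, that

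$$\mathbb E(\nu Z)\le Cr\,\mathbb P(S(A)\ge t).\tag{8}$$

Given the matching, $A$ is determined by independent fair signs, with $+1$ meaning that the upper member of a pair is chosen. The total $S(A)$ is increasing in these signs. Up to an error of at most one from the unmatched position, $B_A(j)$ is the sum of the signs of the pairs that *straddle* $j$. These are the pairs with lower end below $j$ and upper end at least $j$.

Let $X$ be the sum of the long signs. Let $Y_0$ be the largest negative part, over $u<j\le v$, of the sum of the short signs straddling $j$. Then $Y_0$ is decreasing in the signs, and

$$1+Y(A)\le2+(Y_0-X)_+.$$

Every short pair involved has an end strictly between $u$ and $v$, so there are at most $v-u$ of them. Their straddling sum is a difference of two partial sums, one ordered by lower ends and one by upper ends. Doob's inequality gives $\mathbb EY_0^2\le16(v-u)\le Cr$.

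For $\nu\ge1$, every attainable value $x$ of $X$ and every $a\ge0$, we have

$$\nu\bigl(2+(a-x)_+\bigr)\mathbb P(X=x)\le C(\nu+a^2)\,\mathbb P(X\ge x).\tag{9}$$

For $x<0$, this follows from $(\sqrt\nu+|x|)\mathbb P(X=x)\le C$ and $\mathbb P(X\ge x)\ge1/2$. For $x\ge0$, use

$$\frac{\mathbb P(X=x'+2)}{\mathbb P(X=x')}\ge1-\frac{2(x'+1)}{\nu}\qquad(x'\ge0).$$

It shows that at least $c\nu/(\sqrt\nu+x)$ terms of the upper tail are each at least half its first term. Thus $\nu\mathbb P(X=x)\le C(\sqrt\nu+x)\mathbb P(X\ge x)$, and (9) follows.

Now fix the short signs. Generate the long signs by ordering the long pairs uniformly, independently of $X$, and making the first $(\nu+X)/2$ positive. For a fixed order, each step in $X$ raises $S(A)$ by at least $z_v-z_u$. At most one value $x$ therefore puts $S(A)$ in $[t,t+z_v-z_u)$, and $S(A)\ge t$ whenever $X\ge x$.

Apply (9) with $a=Y_0$, average, and use Harris's inequality:

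$$\mathbb E(\nu Z)\le C\,\mathbb E\bigl[(r+Y_0^2)\mathbf 1\{S(A)\ge t\}\bigr]\le Cr\,\mathbb P(S(A)\ge t).$$

This is (8). $\square$

**Lemma 3.** *For $K\ge2$, we have $P_2\ge(1-C\log K/K)P_1$.*

*Proof.* We may assume that $M\ge16$ and $P_2\le P_1$. Let $A$ be uniform of size $K-1$. Let $J$ be the least $j$ with $S(A)+z_j\ge y$, or $M+1$ if there is none. Then

$$(K-1)P_2=\mathbb E|A\cap[J,M]|,\qquad KP_1=\mathbb E|[J,M]\setminus A|.$$

Hence $K(P_2-P_1)\ge-\mathbb E B_A(J)_-$, and it suffices to prove that $\mathbb EB_A(J)_-\le CP_1\log K$. Adding the two identities also gives $\mathbb E(M-J+1)\le MP_1$. With $j_0=\lceil15M/16\rceil$, it follows that $\mathbb P(J\le j_0)\le16P_1$.

*Positions $J\le j_0$.* The event $J=1$ contributes at most $16P_1$, since $B_A(1)=-1$. Cover $(1,j_0]$ by $O(\log K)$ intervals $(u,v]$ with $v\le j_0$ and $v-u\le\min(u,M/16)$. The event $u<J\le v$ says that $y-z_v\le S(A)<y-z_u$. By Lemma 2, each interval contributes at most $C\mathbb P(J\le v)\le CP_1$.

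*Positions $J>j_0$.* Consider the event that $B_A(J)<0$ and $\rho\le M-J+1<2\rho$, where $\rho$ is a power of two in $[4,M/16]$. Put $u=M-2\rho+1$ and $v=M-\rho/4$, so that $u<J\le v$. More than half of $[J,M]$ is vacant, so $[J,v]$ contains at least $\rho/4$ vacancies. For each such vacancy $j$, the set $A'=A\cup\{j\}$ satisfies

$$y\le S(A')<y+z_v-z_u,\qquad B_A(J)_-\le2+Y(A').$$

Each $A'$ arises from at most $2\rho$ pairs $(A,j)$, and $\binom M{K-1}=\binom MK$. Lemma 2, applied to $A'$ with $t=y$, bounds this contribution by $CP_1$. There are $O(\log K)$ values of $\rho$.

Finally, suppose that $M-J+1\le3$ and $B_A(J)<0$. Filling a vacancy in $[J,M]$ gives a set $A'$ with $S(A')\ge y$. Each $A'$ arises at most three times and $B_A(J)_-\le3$, so this case contributes at most $9P_1$. $\square$

### A.3 Passage to blocks: proof of (6)

Fix a pattern with $k_1\ge m/2$. Start from the pattern without repeats, and introduce the multiplicities $q=2,3,\dots$ in turn. Consider a step with $k=k_q\ge1$. Before it, there are $s\ge k_1+qk$ indices of multiplicity one. Put $K=\lfloor s/k\rfloor$, so that

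$$\max\{q,\ m/(4k)\}\le K\le m/k.$$

Set aside $Kk$ of the single draws, and condition on the indices used by all the other draws. From the remaining indices, choose $2K-1$ disjoint blocks of size $k$ at random, and condition on these blocks too. At most $m-Kk+(2K-1)k\le2m\le N$ indices are needed.

Let $z_1,\dots,z_{2K-1}$ be the sorted block totals. Choosing $K$ blocks produces the pattern before the step. Choosing one block with multiplicity $q$ and $K-q$ others produces the pattern after it. Lemmas 1 and 3 apply, with $y$ reduced by the total of the other draws.

Average over the conditioning and multiply the bounds. Since $\prod(1-\varepsilon_q)_+\ge1-\sum\varepsilon_q$ for non-negative $\varepsilon_q$, we obtain

$$G_{\mathbf k}\ge\Bigl(1-C\frac{k_2}m\log\frac{em}{k_2}-C\sum_{q\ge3}q^2\sqrt{\frac{k_q}m}\Bigr)G_\circ,$$

where the logarithmic term is zero if $k_2=0$.

By (5), the patterns with $k_1<m/2$ have probability at most $2\lambda$. The functions $t\log(e/t)$ and $\sqrt t$ are increasing and concave on $[0,1]$. Jensen's inequality and (5) therefore bound the total expected relative loss by

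$$2\lambda+C\lambda L+C\sum_{q\ge3}q^2\sqrt{\lambda^{q-1}/q!}\ \le\ C_1\lambda L.\qquad\square$$

### A.4 Short histories: proof of (7)

**Lemma 4.** *Pad the multiplicities of $\mathbf k$ with zeros to length $m$, and let $(q_1,\dots,q_m)$ be a uniform permutation of them. There are numbers $\gamma_{\mathbf k}\in[0,1]$, with $\mathbb E_*\gamma_{\mathbf k}\ge c\lambda^2$, such that for all real $x_1,\dots,x_m$,*

$$\mathbb P\Bigl(\sum q_ix_i\ge\sum x_i\Bigr)\ge\gamma_{\mathbf k},\qquad \mathbb P\Bigl(\sum q_ix_i\le\sum x_i\Bigr)\ge\gamma_{\mathbf k}.$$

*Proof.* Put $\mu_p=m^{-1}\sum|q_i-1|^p$ and $\xi=\sum(q_i-1)x_i$. We may assume that $\sum x_i=0$ and that $\xi$ is not identically zero. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=\frac m{m-1}\mu_2\sum x_i^2$.

Expand $\mathbb E\xi^4$ according to which indices coincide. Each mixed moment of the $q_i-1$ has absolute value at most $\mu_4$, by Hölder's inequality. Since $\sum x_i=0$, each accompanying sum over distinct indices is a fixed linear combination of $\sum x_i^4$ and $(\sum x_i^2)^2$. Thus $\mathbb E\xi^4\le C\mu_4(\sum x_i^2)^2$.

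By the Cauchy–Schwarz and Hölder inequalities,

$$\mathbb P(\xi>0)\ge\frac{(\mathbb E|\xi|)^2}{4\mathbb E\xi^2}\ge\frac{(\mathbb E\xi^2)^2}{4\mathbb E\xi^4}\ge c\,\frac{\mu_2^2}{\mu_4}=:\gamma_{\mathbf k}.$$

The same holds for $-\xi$. We set $\gamma_{\mathbf k}=0$ if $\mu_4=0$. By (5), $\mathbb E_*\mu_2\ge\lambda/8$ and $\mathbb E_*\mu_4\le C$. Hence $\mathbb E_*\gamma_{\mathbf k}\ge c(\mathbb E_*\mu_2)^2/\mathbb E_*\mu_4\ge c\lambda^2$. $\square$

Assigning the padded multiplicities to a uniform $m$-subset of the list gives $G_{\mathbf k}\ge\gamma_{\mathbf k}G_\circ$. This proves (7), and hence Proposition 1. $\square$

## Appendix B: Proof of Proposition 2 - Comparison of mean square errors

Write $X_1,\dots,X_n$ for the demands and $S=X_1+\dots+X_m$. By negating the demands if necessary, we may suppose that the estimand is

$$\theta=\mathbb P(S\in H)\le\tfrac12,\qquad H=(y,\infty)\ \text{ or }\ [y,\infty).$$

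Let $U$ and $V$ be its estimates without and with replacement. Both are increasing in the demands, and $U$ is unbiased. Put $\sigma^2=\operatorname{Var}U=\mathrm{MSE}^{\rm NR}$. If $\theta=0$, then $\sigma=0$, so we assume that $\theta>0$.

We use two classical results.

* **Hoeffding's decomposition** (Hoeffding (1948)). A bounded function $Z$ of independent variables equals $\mathbb EZ+\sum_{I\ne\emptyset}Z_I$, with orthogonal terms. Conditioning on the variables in a set $J$ retains exactly the terms with $I\subseteq J$. In particular, $\sum_i\operatorname{Var}\mathbb E(Z\mid X_i)\le\operatorname{Var}Z$.

* **Esseen's inequality** (Esseen (1968)). If $\xi_j$ are independent, with independent copies $\xi_j'$, and $\ell>0$, then
$$\sup_t\mathbb P\Bigl(t\le\sum_j\xi_j\le t+\ell\Bigr)\le C\Bigl(\sum_j\mathbb E\min\{(\xi_j-\xi_j')^2/\ell^2,\,1\}\Bigr)^{-1/2}.$$

### B.1 A lower bound on the variance

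Let $X,X'$ be independent demands, and let $\Delta\ge1$ be a constant to be chosen. We define a weight $\omega$ and a function $\chi$ in two cases.

If $m\mathbb P(X\ne X')>\Delta$, put $\omega(x,x')=\min(|x-x'|/\ell,1)$, with $\ell$ chosen so that $m\mathbb E\omega(X,X')^2=\Delta$. Let $\chi$ be zero up to $y-\ell$, one from $y$ onwards, and linear between. Otherwise, put $\omega(x,x')=\mathbf 1\{x\ne x'\}$ and $\chi=\mathbf 1_H$.

In both cases $\mathbf 1_H\le\chi\le1$, and $|\chi(s+qx)-\chi(s+qx')|\le q\,\omega(x,x')$ for integers $q\ge0$. If $S'$ is a sum of $k$ independent demands with positive integer weights, then

$$\mathbb E\chi(S')\le\mathbb P(S'\in H)+C\sqrt{m/(k\Delta)}.\tag{10}$$

This is Esseen's inequality in the first case and is immediate in the second. For a bounded function $\phi$, define

$$\|\phi\|_\omega=\mathbb E\bigl[|\phi(X)-\phi(X')|\,\omega(X,X')\bigr]\le\sqrt{2\Delta\operatorname{Var}\phi(X)/m}.\tag{11}$$

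**Lemma 5.** *Let $f$ and $g$ be bounded functions of the demands, with $f$ increasing. Suppose that changing coordinate $j$ from $x$ to $x'$ changes $g$ by at most $\beta_j\omega(x,x')$. With $f_j(x)=\mathbb E(f\mid X_j=x)$,*

$$\operatorname{Cov}(f,g)\le\tfrac12\sum_j\beta_j\|f_j\|_\omega.$$

*Proof.* Take an independent copy of the demand vector $\mathbf X$. Let $\mathbf X^{[j]}$ use the copy in the first $j$ coordinates, and let $\mathbf X^{(j)}$ use it only in coordinate $j$. Telescoping, and then exchanging $X_j$ with its copy, gives

$$\operatorname{Cov}(f,g)=\tfrac12\sum_j\mathbb E\bigl[(f(\mathbf X)-f(\mathbf X^{(j)}))(g(\mathbf X^{[j-1]})-g(\mathbf X^{[j]}))\bigr].$$

The second factor is at most $\beta_j\omega(X_j,X_j')$ in absolute value. Given $X_j$ and $X_j'$, the first factor has constant sign, so its expected absolute value is $|f_j(X_j)-f_j(X_j')|$. $\square$

Take $f=\mathbf 1_H(S)$ and $g=\chi(S)$, and put $h(x)=\mathbb P(S\in H\mid X_1=x)$. For a large absolute $\Delta$, (10) gives $\operatorname{Cov}(f,g)=\theta(1-\mathbb E\chi(S))\ge\theta/4$. Lemma 5 and (11) then give $m\operatorname{Var}h(X)\ge c\theta^2$. Since $\mathbb E(U\mid X_i)-\theta=\lambda(h(X_i)-\theta)$, we conclude that

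$$\sigma^2\ge n\lambda^2\operatorname{Var}h(X)\ge c\lambda\theta^2.\tag{12}$$

### B.2 Long histories

Suppose that $\lambda\le\lambda_0$, where $\lambda_0\le1/2$ is a sufficiently small absolute constant. Put $\varepsilon=2C_1\lambda L\le1/2$.

Let $\widetilde U$ and $\widetilde V$ be $G_\circ$ and $\mathbb E_*G_{\mathbf k}$, for the half-line $H$, evaluated on the list $X_1,\dots,X_{2m}$. The pattern still comes from $m$ draws out of $n$. Averaging these two functions over all $2m$-subsets of the history gives $U$ and $V$.

Define $W=\widetilde V-(1-\varepsilon)\widetilde U$, and let $b=\mathbb EV-\theta$ be the bias. By (6), $W\ge\varepsilon\widetilde U/2$. Hence

$$0\le W\le\widetilde V\le3W/\varepsilon,\qquad\mathbb EW=b+\varepsilon\theta.\tag{13}$$

Let $T=\mathbb E(U\mid X_1,\dots,X_{2m})-\theta$, which is increasing. By symmetry, $\sigma^2=\mathbb E(T\widetilde U)$ and

$$\operatorname{Cov}(U,V)=\mathbb E(T\widetilde V)=(1-\varepsilon)\sigma^2+\mathbb E(TW).\tag{14}$$

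We next control the lower tail of $T$. Put $\tau=\sqrt\lambda\,\sigma$, and write

$$T=T_1+T_2,\qquad T_1=\lambda\sum_{i\le2m}(h(X_i)-\theta).$$

Conditioning retains a fraction $\binom{2m}j/\binom nj\le(2\lambda)^j$ of the terms of order $j$ in the decomposition of $U$. Therefore $\mathbb ET_1^2\le2\tau^2$ and $\mathbb ET_2^2\le4\lambda\tau^2$.

The summands of $-T_1/\tau$ are independent and centred. By (12), each is at most $\lambda\theta/\tau\le C$. The bound $e^x\le1+x+C'x^2$ for $x\le C$ then gives $\mathbb Ee^{-T_1/\tau}\le e^{2C'}$. Put $s=(L+1)\tau$. Using $x_+\le e^x$ and $(x-\tau)_+\le x^2/\tau$, we obtain

$$\mathbb E(-T-s)_+\le\tau e^{-L}\,\mathbb Ee^{-T_1/\tau}+\mathbb ET_2^2/\tau\le C\lambda\tau.$$

The function $(-T-s)_+$ is decreasing, while $\widetilde V$ is increasing. Harris's inequality and (13) give

$$-\mathbb E(TW)\le s\,\mathbb EW+\mathbb E\bigl[(-T-s)_+\widetilde V\bigr]\le s\,\mathbb EW+C\lambda\tau\,\mathbb E\widetilde V\le CL\tau\,(|b|+\varepsilon\theta).$$

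Now $\operatorname{Var}V\ge2\operatorname{Cov}(U,V)-\sigma^2$, and $\tau\theta\le C\sigma^2$ by (12). Substituting (14) and completing the square in $|b|$,

$$\begin{aligned}\mathrm{MSE}^{\rm R}&\ge(1-2\varepsilon)\sigma^2+b^2-CL\tau|b|-CL\varepsilon\tau\theta\\&\ge(1-2\varepsilon)\sigma^2-CL^2\tau^2-CL\varepsilon\sigma^2\\&\ge(1-C\lambda L^2)\sigma^2.\end{aligned}$$

Choose $\lambda_0$ so that the last factor is at least $1/2$. This proves (3) for $\lambda\le\lambda_0$.

### B.3 Short histories

For $\lambda>\lambda_0$, it suffices to show that $\sigma^2\le C\,\mathrm{MSE}^{\rm R}$. By Lemma 4, $\mathbb E_*\gamma_{\mathbf k}\ge c_0$ for an absolute $c_0>0$, and $V\ge c_0U$. Thus

$$\sigma^2\le c_0^{-2}\,\mathbb EV^2\le2c_0^{-2}(\mathrm{MSE}^{\rm R}+\theta^2).$$

It remains to prove that $\mathrm{MSE}^{\rm R}\ge c\theta^2$. The bias alone gives this if $\mathbb EV\ge2\theta$, so assume that $\mathbb EV<2\theta$.

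Let $Q=(q_1,\dots,q_n)$ be the counts of a resample with replacement. Put

$$S_Q=\sum_jq_jX_j,\qquad f^Q=\mathbf 1_H(S_Q),\qquad a_j=\|f^Q_j\|_\omega.$$

All the functions $f_j^Q$ are increasing, and their average over $Q$ is $v(x)=\mathbb E(V\mid X_1=x)$. Hence, by (11),

$$\Sigma:=\mathbb E_*\sum_ja_j=n\|v\|_\omega\le\sqrt{2\Delta\operatorname{Var}V/\lambda}.$$

It is therefore enough to show that $\Sigma\ge c\theta$ for some absolute $\Delta$.

*Case 1: $\theta\le c_0/8$.* Extend the support of $Q$ uniformly at random to an $m$-set $A$, and take $g=\chi(\sum_{j\in A}X_j)$. Given $A$ and the pattern, the counts are uniformly permuted on $A$. Lemma 4 gives $\mathbb E(f^Qg)\ge c_0\theta$. By (10), for large $\Delta$,

$$\mathbb E\operatorname{Cov}(f^Q,g\mid Q,A)\ge c_0\theta-2\theta\bigl(\theta+C/\sqrt\Delta\bigr)\ge c_0\theta/2.$$

Lemma 5, with $\beta_j=1$, gives $\Sigma\ge c_0\theta$.

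*Case 2: $\theta>c_0/8$.* Take $g=\chi(S_Q)$. The probability $\theta_Q=\mathbb P(S_Q\in H\mid Q)$ depends only on the pattern. By Lemma 4, $\theta_Q\ge\gamma_{\mathbf k}\theta$ and $1-\theta_Q\ge\gamma_{\mathbf k}/2$. If $Q$ has $k$ non-zero entries, (10) gives

$$\operatorname{Cov}(f^Q,g\mid Q)\ge\gamma_{\mathbf k}^2\theta/2-C\sqrt{m/(k\Delta)}.$$

Here $m/k\le m^{-1}\sum q_j^2$, which has expectation at most two. For large $\Delta$, Lemma 5 with $\beta_j=q_j$ therefore gives $\mathbb E_*\sum q_ja_j\ge c$.

On the other hand, $\sum_j\operatorname{Var}f_j^Q(X)\le1$, so (11) gives $\sum a_j^2\le2\Delta/m$. Also $\mathbb E_*\sum q_j^4\le Cm$ by (5). Two applications of the Cauchy–Schwarz inequality give $\mathbb E_*\sum q_j^2a_j\le C$ and then

$$\Sigma\ge\frac{(\mathbb E_*\sum q_ja_j)^2}{\mathbb E_*\sum q_j^2a_j}\ge c.$$

This completes the proof of Proposition 2. $\square$

## Appendix C: Proofs of Propositions 3 and 4 - Explicit bounds and extremal demand

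**Lower bound in (4).** Let demand be one with probability $p$ and zero otherwise. Take $y=0$ and let $p\to0$, with $n$ and $m$ fixed. The stock-out probability is $O(p)$, and both estimates of it vanish on a history of zeros.

With probability $np+O(p^2)$, the history has exactly one unit demand. The estimates are then $m/n$ and $1-(1-1/n)^m$. All other non-zero histories together have probability $O(p^2)$. The ratio of mean square errors therefore tends to $\kappa(n,m)^2$.

**Upper bound in (4).** Let $\pi_0=\prod_{j<m}(1-j/n)$ be the probability of no repeat. Then $V=\pi_0U+(1-\pi_0)V'$, where $V'$ is the resampling probability conditional on a repeat. Both $U$ and $V'$ are increasing in the demands. Harris's inequality gives $\operatorname{Var}V\ge\pi_0^2\operatorname{Var}U$.

**Two periods.** Put $f(x,x')=\mathbf 1_H(x+x')$, and write

$$f(x,x')=\theta+a(x)+a(x')+r(x,x'),\qquad f(x,x)=\theta+u+a(x)+\eta(x).$$

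The first expression is Hoeffding's decomposition. In the second, the constant $u$ is chosen so that $\mathbb E\eta(X)=0$. Put $\delta=\mathbb Er(X,X')^2$.

Since $x+x'$ lies between $2x$ and $2x'$, the value $f(x,x')$ equals $f(x,x)$ or $f(x',x')$. Hence

$$\bigl(f(X,X')-f(X,X)\bigr)\bigl(f(X,X')-f(X',X')\bigr)=0.$$

Taking expectations gives $2\mathbb E[a(X)\eta(X)]=\delta+u^2$. We also have

$$V-\mathbb EV=\frac1{n^2}\sum_i\bigl((2n-1)a(X_i)+\eta(X_i)\bigr)+\frac2{n^2}\sum_{i<j}r(X_i,X_j).$$

By orthogonality,

$$n^3\operatorname{Var}V=\mathbb E\bigl((2n-1)a+\eta\bigr)^2+2(n-1)\delta\ge(2n-1)^2\,\mathbb Ea^2+(4n-3)\delta.$$

On the other hand, $\operatorname{Var}U=4\mathbb Ea^2/n+2\delta/(n(n-1))$, so

$$n^3\Bigl(\frac{2n-1}{2n}\Bigr)^2\operatorname{Var}U=(2n-1)^2\,\mathbb Ea^2+\Bigl(2n+\frac1{2(n-1)}\Bigr)\delta.$$

For $n\ge2$, the last coefficient is at most $4n-3$. Thus $\Gamma(n,2)\le(2n/(2n-1))^2=\kappa(n,2)^2$, which proves Proposition 3. $\square$

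**Proposition 4(a).** Take the same zero–one demand, with $y=m-1$. Then $\theta=p^m$ and $\mathrm{MSE}^{\rm NR}\le\mathbb EU=p^m$. Give the estimate with replacement a history of any fixed length $n'\ge n$. It equals $(n')^{-m}$ when that history contains exactly one unit demand. Hence $\mathrm{MSE}^{\rm R}\ge(1+o(1))(n')^{1-2m}p$, and the ratio diverges as $p\to0$.

**Proposition 4(b).** The two inequalities in (1) give $|V-U|\le C\lambda L$. Hence $\sqrt{\mathrm{MSE}^{\rm R}}\le\sigma+C\lambda L$, and the result follows from (12). $\square$
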